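# Exact capacitated arc routing on networks with small separators: tight bounds and a threshold at treewidth $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exact algorithms for the capacitated arc-routing problem (CARP) exploit the sparsity of the street network when pricing routes. We determine how far small separators help in solving the whole problem. For undirected networks of treewidth $w$ and positive integer demands of total $D$, we give a deterministic algorithm with running time $2^{O(w^{3/4}D^{1/2+\varepsilon})}$ times a polynomial, for every fixed $\varepsilon>0$. Capacity and fleet size are unrestricted. With $n$ edges, total demand $O(n)$ and treewidth $O(n^\beta)$, the time is $2^{O(n^{1/2+3\beta/4+\varepsilon})}$ times a polynomial. For every $0<\beta\le 2/3$, the exponent $1/2+3\beta/4$ is optimal, even for unit demands, unless 3-SAT with $N$ clauses can be solved in time $2^{O(N^{1-\delta})}$ for some $\delta>0$. The algorithm rests on an exchange theorem that reconnects routes without changing any vehicle's load.

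*Keywords:* Capacitated arc-routing problem; Sparse networks; Labeling algorithm; Treewidth

## 1. Introduction

This paper takes up a question raised by the work of Bode and Irnich (2012, 2014). Their branch-and-price algorithm for the CARP prices routes directly on the sparse street network, following Letchford and Oukil (2009). Integrality is enforced by branching on *followers*, i.e., on whether two required edges are serviced consecutively. These decisions concern arbitrary pairs of edges and need not respect the structure of the network. Does sparsity help only in pricing, or does it make the CARP itself easier?

We measure sparsity by the treewidth $w$, that is, by the size of separators. For one vehicle, standard dynamic programming takes time $2^{O(w\log w)}$ times a polynomial; see also Klein and Marx (2014) for single tours in planar graphs. With a fleet, many vehicles may cross one separator, each with its own load. Döring et al. (2025) show that capacitated routing is hard even on trees and give a polynomial algorithm when both treewidth and capacity are fixed. The approximation scheme of Cohen-Addad, Filtser, Klein, and Le (2020) has the product of treewidth and capacity in its exponent. On general networks, Mai (2026) obtains base-two exponential time in the number of customers.

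For total demand $D$, an elementary count shows that a separator is crossed by $O(w\sqrt D)$ different kinds of route fragments. This gives nothing in the typical case where $w\approx\sqrt n$ and $D\approx n$.

Our contribution has two parts. First, we show that the routes of an optimal solution can be reconnected so that about $w^{3/4}\sqrt D$ kinds of fragments suffice. For total demand $O(n)$, this gives time $2^{O(n^{7/8+\varepsilon})}$ on all networks of treewidth $O(\sqrt n)$. These include networks excluding a fixed minor and street networks with $O(n)$ overpasses.

Second, we prove a matching conditional lower bound for every treewidth $n^\beta$ with $0<\beta\le2/3$. Thus, for total demand $O(n)$, a running time $2^{O(n^{1-\delta})}$ is attainable exactly when $\beta<2/3$. For a single vehicle it is attainable for all $\beta<1$.

The lower bound assumes that 3-SAT with $N$ clauses has no $2^{O(N^{1-\delta})}$ algorithm for any $\delta>0$, in the spirit of Stearns and Hunt (1990). This is weaker than the Exponential Time Hypothesis, and it is compatible with the recently reported $2^{o(N)}$ algorithms discussed by Ajaykrishnan, Lokshtanov, Saurabh, and Xue (2026).

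The proofs borrow several known ideas:

- expansion of density-maximal subgraphs (Komlós & Szemerédi, 1996);
- disjoint paths from random walks (Broder, Frieze, & Upfal, 1994);
- sparsification by equal subset sums (Eisenbrand & Shmonin, 2006);
- permutation networks inside expanders (Hyde, Morrison, Müyesser, & Pavez-Signé, 2023);
- path systems made rigid by convexity (Coppersmith & Elkin, 2006);
- exclusive-or ladders (Garey, Johnson, & Tarjan, 1976).

Section 2 develops the labeling algorithm, Section 3 presents the lower bound, and Section 4 concludes. The two long proofs are in the Appendix.

## 2. Labeling algorithm for the CARP on networks with small separators

### 2.1. The problem and route fragments

An instance consists of a connected undirected graph $G=(V,E)$ with $n$ edges, non-negative integer costs, a depot, a capacity $C$, and optionally a bound on the fleet size. The *required* edges have positive integer demands of total $D$, and we may assume $C\le D$. A *route* is a closed walk from the depot that services some of the edges it traverses, with total demand (*load*) at most $C$. Traversal without service is *deadheading*. The task is to service every required edge exactly once at minimum total cost. Node routing is the special case in which each customer is a pendant required edge of cost zero.

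Compute a tree decomposition of width $O(w)$ in time $2^{O(w)}n$ (Korhonen, 2021). Make it binary and attach every edge of $G$ to a leaf of its own. List the leaves in depth-first order, always entering first the child with more required edges below it. Let $e_1,\dots,e_r$ be the required edges in this order, and let $F_i$ consist of all edges up to $e_i$. Let $S_i$ consist of the depot and the vertices incident with both $F_i$ and $E\setminus F_i$. Since $F_i$ is a union of at most $1+\log_2 r$ subtrees,

$$|S_i|\le W=O(w\log 2D).$$

Fix a solution and a level $i$. Take a maximal run of consecutive services of a route that all have index at most $i$. Extend it along the route in both directions until a vertex of $S_i$ is reached. The resulting walk is a *fragment* of level $i$. Its *type* $(u,v,t)$ consists of its unordered ends and its load.

The extensions use only edges of $F_i$, so fragments of one level do not overlap. A vertex of $S_{i+1}$ that is incident with $F_i$ lies in $S_i$. Hence every fragment of level $i$ is contained in one of level $i+1$.

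### 2.2. Upper bound on the number of fragment types

The central result is an exchange theorem for trails in an undirected multigraph. The type of an edge again consists of its ends and its load.

**Theorem 1.** *Fix $0<\varepsilon<1$ and let $D$ be sufficiently large. Consider a multigraph, possibly with loops, on at most $W$ vertices, whose edges have non-negative integer loads of total at most $D$. Suppose its edges are partitioned into $K\le3W^{1/4}D^{1/2}$ trails. Let $A$ be a set of at least $W^{3/4}D^{1/2+\varepsilon}$ edges with positive loads and pairwise different types, none of them first or last on its trail.*

*Then the edges can be repartitioned into $K$ trails such that every trail keeps its load and its first and last edge (with their directions), and two edges of $A$ become consecutive.*

The proof is in Appendix A.1. To apply the theorem, suppose that $C>D^{1/2}W^{-1/4}$. Two routes of total load at most $C$ can be concatenated. So some optimal solution has at most $2D/C+1\le3W^{1/4}D^{1/2}$ routes.

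Write each route as the sequence of the indices it services, with $r+1$ added at both ends. Let $\Phi$ be the sum of $|a-b|$ over all followers $a,b$ in these sequences. Among the optimal solutions with that few routes, choose one minimizing $\Phi$.

At level $i$, the fragments and the remaining parts of their routes form a multigraph on $S_i$. The first and last part of a route may be a trivial walk, which we count as a loop. Each edge of the multigraph carries a nonempty block of the sequence. The blocks of fragments lie below $x=i+\frac12$, and all other blocks lie above $x$. Every junction of two blocks therefore contributes $|a-x|+|b-x|$ to $\Phi$.

After a repartition as in Theorem 1, a junction contributes at most this amount, and strictly less if it joins two fragments. Costs and loads are unchanged. Taking for $A$ one fragment of each type, we obtain the following.

**Theorem 2.** *Fix $0<\varepsilon<1$. If $D$ is sufficiently large and $C>D^{1/2}W^{-1/4}$, then some optimal solution has fewer than $B=W^{3/4}D^{1/2+\varepsilon}$ different fragment types at every level.*

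### 2.3. Labels and complexity

**Large capacity.** Let $C>D^{1/2}W^{-1/4}$. A label consists of a level $i$ and a multiset of types. It represents walks that together service $e_1,\dots,e_i$. Starting from the empty label, we allow three extensions:

1. Move an end of one walk from $u$ to $v$, at cost $\operatorname{dist}(u,v)$.
2. Join two walks at a common end if their total load is at most $C$.
3. Add $e_{i+1}$ as a new walk, pay its cost, and increase the level.

We keep only labels with at most $2B+3$ different types and with all ends in $S_{i-1}\cup S_i\cup S_{i+1}\cup e_i$. Here $S_0$ and $S_{r+1}$ contain only the depot. A label is final if its level is $r$, all ends are at the depot, and the fleet bound holds.

Every final label yields a feasible solution. Conversely, consider the solution of Theorem 2. Its fragments of level $i+1$ can be built from those of level $i$ one at a time, which gives a path of permitted labels of at most the optimal cost. For $W\le D^{O(1)}$ there are $D^{O(B)}$ labels, and Dijkstra's algorithm finds a cheapest final one.

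**Small capacity.** Let $C\le D^{1/2}W^{-1/4}$. View routes as flows on $V\times\{0,\dots,C\}$, where the second coordinate is the vehicle's current load. A label consists of a level and a vector of net inflows. An extension adds either a deadheading arc $(u,q)\to(v,q)$ at cost $\operatorname{dist}(u,v)$, or a service arc for the next required edge.

The fragments of an optimal solution need only vectors with entries $O(D)$ that are supported on the same $O(W)$ vertices as above. There are $D^{O(WC)}$ such labels. A label is final if all edges are serviced and the only imbalances are at the depot: an outflow at load $0$ within the fleet bound, and inflows at positive loads. Such a flow decomposes into routes and cycles. The cycles contain no service, because demands are positive.

Finally, if $w>D^{2/3}$ or $D$ is bounded, dynamic programming over subsets of required edges takes time $2^{O(D)}$ times a polynomial. Absorbing logarithmic factors into $\varepsilon$ gives the main result.

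**Theorem 3.** *For every fixed $\varepsilon>0$, the undirected CARP with positive integer demands of total $D$ on a network of treewidth $w$ can be solved deterministically in time $2^{O(w^{3/4}D^{1/2+\varepsilon})}$ times a polynomial in the input size.*

## 3. A matching lower bound

Theorem 1 says that too many fragment types force flexibility. Slightly below its bound, loads can make a system of routes completely rigid. Many routes can then pass through one vertex, each carrying an independent bit.

**Theorem 4.** *Fix $0<\beta\le2/3$. A 3-SAT formula with $N$ clauses can be transformed in polynomial time into an equivalent decision instance of the CARP with unit demands, $n=N^{4/(2+3\beta)+o(1)}$ edges and treewidth $O(n^\beta)$. For $\beta=2/3$, the network can also be given bounded degree.*

The proof is in Appendix A.2. (We take $\beta$ rational; the consequence below extends to real $\beta$ by approximation from below.) An algorithm with time $2^{O(n^{1/2+3\beta/4-\delta})}$ on these instances would solve 3-SAT in time $2^{O(N^{1-\delta'})}$ for some $\delta'>0$. Table 1 lists some of the resulting exponents.

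**Table 1.** Infimum of the exponents $\alpha$ for which time $2^{O(n^\alpha)}$ is attainable with total demand $O(n)$, under the assumption on 3-SAT.

| Treewidth | $O(n^{1/3})$ | $O(n^{1/2})$ | $O(n^{2/3})$ |
|---|---|---|---|
| $\alpha$ | $3/4$ | $7/8$ | $1$ |

## 4. Conclusions

Small separators make the CARP itself easier, whatever the capacity and fleet size. For linear total demand, and under the stated assumption on 3-SAT, we have determined the optimal exponent as a function of treewidth.

The result is asymptotic. The constants in Theorem 1 are very large, and we make no claim about practical performance. The proof uses that the network is undirected and that required edges have positive integer demands. The lower bound concerns all networks of a given treewidth, so subclasses such as planar networks may admit smaller exponents.

## Appendix A. Proofs

### A.1. Proof of the theorem on exchanging trails

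Put
$$L=\lceil\log_2(D+1)\rceil,\qquad \lambda=D^{\varepsilon/2},\qquad \gamma=\varepsilon/8,\qquad \eta=L^{-4},$$
and let $\kappa$ be the power of two in $[L^8,2L^8)$. Constants depend only on $\varepsilon$, and $\tilde O$ hides powers of $L$. Besides Cheeger's inequality, Chernoff bounds, integrality of flows and the existence of bounded-degree expanders, we use three results.

- *Sunflowers* (Bell, Chueluecha, & Warnke, 2021, sharpening Alweiss, Lovett, Wu, & Zhang, 2021). There is a constant $c_0$ such that, for $p,j\ge2$, any family of at least $(c_0p\log j)^j$ sets of size $j$ contains $p$ sets whose pairwise intersections all coincide.
- *Even cycles* (Bondy & Simonovits, 1974). A simple graph with $s$ vertices and more than $300s^{3/2}$ edges contains a 4-cycle and a 6-cycle.
- *Permutation networks* (Beneš, 1964). For $P$ a power of two, there is a layered digraph with $P$ inputs, $P$ outputs, $O(\log P)$ layers, and inner nodes of in- and outdegree two, with the following property. For every bijection from inputs to outputs, its arcs can be partitioned into $P$ paths realizing that bijection.

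**Lemma 1.** *There is a constant $c_1$ with the following property. Let $p\le D^2$, and consider a family of at least $c_1\kappa pL^2$ vectors in $\mathbb Z^p$ whose subset sums lie in $[0,D]^p$. Then it has $\kappa$ disjoint nonempty subfamilies with equal sums and a common size of at most $pL$.*

*Proof.* Put $j=pL$. There are at least $(c_1\kappa L)^j$ subfamilies of size $j$ and at most $2^j$ sums. So the subfamilies with one particular sum contain a sunflower with $\kappa$ members. Remove their common intersection. □

The plan is to find an expander inside $A$, consolidate everything else into few long pieces, and reconnect these pieces through the expander with exact loads.

**Step 1: the core.** Let $T_0=D^{1/2}W^{-3/4}$. At most $\sqrt{2WD}$ edges of $A$ are loops, and at most half have load above $2D/|A|$. Hence $A$ has a bipartite subgraph $A'$ with $\Omega(|A|/L^2)$ edges whose loads have the same 2-adic valuation and lie in one interval $(T/2,T]$, where $1\le T\le T_0$.

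Choose a subgraph $H$ of $A'$, the *core*, that maximizes $mg^\gamma/s^{1+\gamma}$. Here $m$ is its number of edges, $s$ its number of vertices, and $g$ the greatest common divisor of its loads. All core loads are odd multiples of $g$. Put
$$d=m/s,\qquad \sigma=Ts/d,\qquad M=\lceil\lambda\sigma\rceil .$$
Since $|A|\le D$, we have $W\le D$. Comparing $H$ with $A'$ then gives $d\ge\lambda\sqrt W\,T_0$. A pair of vertices carries at most $T/g$ core edges, so $m\le s^2T/g$. Together with $D=W^{3/2}T_0^2$ and $K\le3WT_0$, this yields
$$g\le\sigma,\qquad d\ge\lambda T\sqrt s,\qquad \lambda\le M\le2\sqrt s,\qquad KM=O(m/\lambda),\qquad \frac Dm\le\frac d{\lambda^3\sigma}. \tag{1}$$

Degrees and volumes (degree sums) always refer to $H$, and $m(X)$ counts the core edges inside $X$. Maximality implies:

(a) Every degree is at least $d$.

(b) $m(X)\le m(|X|/s)^{1+\gamma}$ for every vertex set $X$.

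(c) For every prime $p$, at most $2^{-\gamma}m$ core edges have load divisible by $pg$.

Let $x=|X|/s\le\frac12$. Applying (b) to $X$ and its complement shows that at least $(1-2^{-\gamma})mx$ edges leave $X$, while $m(X)\le mx$. Therefore:

(d) $\Omega(\operatorname{vol}X)$ core edges leave every set $X$ with $|X|\le s/2$.

Let $\mathsf P$ be the transition matrix of the random walk on the bipartite graph $H$. By Cheeger's inequality there is $\tau=O(L)$ such that
$$\tfrac12\deg(b)/m\le \mathsf P^j(a,b)\le\tfrac32\deg(b)/m \tag{2}$$
for all $j\ge\tau$ of the parity that is possible for $a$ and $b$. A multiset of vertices is *spread* if it contains each $v$ at most $O(\eta\deg v)$ times.

**Step 2: legs, classes and groups.** Cut each trail with at least $M$ core edges into *legs* with between $M$ and $2M$ core edges. Each other trail is a *short* leg. We will rebuild the legs while preserving their ends and loads.

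Deleting the core edges splits a leg into *segments*, which may be trivial. The first and last are its *head* and *tail*, and the others are *excursions*.

A trail between core vertices is *crossing* if its ends lie on different sides of $H$. Its *residue* is its load, plus $g$ if it is crossing, modulo $2g$. Residues add under concatenation, and core edges have residue zero.

An excursion is *heavy* if its load exceeds $\Lambda=\lambda D/m$. There are at most $m/\lambda$ heavy excursions. The *class* of any other excursion consists of its residue and $\lfloor\kappa\cdot\text{load}/T\rfloor$. The number of classes is $\nu=O(g\kappa\Lambda/T)$. By (1) and $g\le\min(T,\sigma)$,
$$\nu M=O\big(\kappa gd/(\lambda T)\big)=\tilde O\big(\min(s,d)/\lambda\big). \tag{3}$$

In each leg, apply Lemma 1 repeatedly to the vectors (load, crossing indicator) of the non-heavy excursions. This packs all but $\tilde O(1)$ of them into disjoint *groups*. A group consists of $\kappa$ *petals* with the same size (at most $2L$), the same total load and the same total residue.

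**Step 3: freezing.** Frozen objects will stay in their original leg. Initially, freeze all short legs, all heads and tails, and all ungrouped excursions. These are $\tilde O(m/\lambda)$ segments. Start with $U=\emptyset$. A core edge at $v$ is *spoiled* if it is next to a frozen segment on its leg, or if its other end is in $U$. Apply the following rules as long as possible:

1. Freeze every group that has a frozen member.
2. Freeze all segments and core edges of a leg with more than $M/\kappa$ frozen segments.
3. Freeze every class with fewer than $2\kappa^3s$ unfrozen members.
4. Add $v$ to $U$ if at least $\eta\deg v$ of its edges are spoiled.
5. Freeze every core edge inside $U$, together with its two neighboring segments.

Let $f$ be the number of frozen segments at any moment. Rule 3 applies at most once per class, so by (3) it freezes $\tilde O(m/\lambda)$ segments. Rules 1 and 2 each multiply the count by $\tilde O(1)$. Rule 2 never triggers Rule 1, since groups lie within legs. Hence $f=\tilde O(m/\lambda+m(U))$.

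Counting the spoiled edges of each vertex at the time it joins $U$, and using (b), gives
$$\eta\operatorname{vol}U\le4f+m(U)=\tilde O\big(m/\lambda+d|U|\,(|U|/s)^\gamma\big). \tag{4}$$
While $|U|\le2s/\sqrt\lambda$, the second term on the right is $o(\eta\operatorname{vol}U)$ by (a). Then (4) gives $\operatorname{vol}U=\tilde O(m/\lambda)$ and $|U|=\tilde O(s/\lambda)$. As $U$ grows by one vertex at a time, it never reaches size $s/\sqrt\lambda$. So at the end both $f$ and $\operatorname{vol}U$ are $\tilde O(m/\lambda)$.

**Step 4: consolidating the excursions.** For an unfrozen leg $i$ and $j\le\kappa$, let $z_{ij}\in\mathbb Z^\nu$ count, by class, the members of the $j$th petals of its unfrozen groups. Apply Lemma 1 to the vectors $(z_{i1},\dots,z_{i\kappa})$. It gives disjoint sets of legs $I_1,\dots,I_\kappa$ with equal sums. Let each leg $i\in I_j$ *claim* $\kappa z_{ij}$. Then
$$\sum_j\sum_{i\in I_j}\kappa z_{ij}=\sum_{i\in I_1\cup\dots\cup I_\kappa}\ \sum_j z_{ij},$$
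so together these legs claim exactly what they own in every class. Call them *active*, and repeat with the other unfrozen legs until only $\tilde O(\nu)$ remain.

Freeze the remaining legs without applying the rules again. By (3), every class that still has unfrozen members has at least $\kappa^3s$ of them, and every $v\notin U$ has at most $2\eta\deg v$ spoiled edges. There are $k=\Theta(m/M)$ active legs.

The claim of a leg consists of $O(M/\kappa)$ *lots*, each asking for $\kappa$ excursions of one class. However the lots are filled, the total residue of the leg's excursions is preserved and their total load changes by $O(MT/\kappa)$.

To fill the lots of one class, regard its unfrozen excursions as the edges of a multigraph. Partition them into trails with at most two trail ends at each vertex. List these trails one after another. The list has some length $\kappa q$ and at most $s$ *jumps* between trails.

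Draw $\xi_1,\dots,\xi_{q-1}$ independently and uniformly from $\{0,\dots,\kappa/4-1\}$, and put $\xi_0=\xi_q=0$. Cut the list at the positions
$$j\kappa/2+\xi_j\quad\text{and}\quad(q+j)\kappa/2-\xi_j\qquad(0\le j\le q).$$
The $j$th intervals of the two halves contain exactly $\kappa$ excursions together, and they fill one lot. Each inner position other than the midpoint is cut with probability at most $4/\kappa$. By Chernoff bounds and (3), the cuts can be chosen so that all resulting trail ends, over all classes, are spread.

In each class, at most a fraction $\kappa^{-2}$ of the lots contain a jump. Distribute these lots fractionally in proportion to the claims, and round by integrality of flows. Each leg then receives $O(1+M/\kappa^3)$ of them. Its lots therefore consist of $O(M/\kappa)$ trails.

The *chunks* of an active leg are these trails and its maximal frozen subtrails. A chunk end is *inner* unless it is one of the two ends of the leg. At each vertex, the number of inner ends is at most the number of unfrozen core edges, and has the same parity.

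All unfrozen core edges at a vertex $u\in U$ lead out of $U$. Extend each inner end at $u$ by one of these edges. Pair the remaining ones into new chunks of two edges, and distribute the new chunks evenly among the active legs. Call the unfrozen core edges with both ends outside $U$ *free*. We now have:

- Each active leg has $O(M/\kappa)$ chunks.
- All inner ends lie outside $U$ and are spread. Indeed, each end that does not come from a lot corresponds to a spoiled edge.
- At each $v\notin U$, the number of free edges is at least $(1-2\eta)\deg v$ and has the parity of the number of inner ends.
- The *budget* of an active leg, i.e., its original load minus the load of its chunks, is $\Theta(MT)$. The budgets sum to the load of the free edges.

**Step 5: connecting pairs.**

**Lemma 2.** *Consider a list of pairs of vertices outside $U$ whose members are spread. Consider also a set of forbidden core edges that contains all edges meeting $U$ and has $O(\eta\deg v)$ edges at each $v\notin U$. Then the pairs can be joined by edge-disjoint trails of $3\tau$ or $3\tau+1$ non-forbidden core edges, using at most $\deg(v)/L^2$ edges at each $v$.*

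*Proof.* Treat the pairs in turn, and stop if the degree bound is violated. For a pair $(a,b)$, take a random walk from $a$ whose length has the right parity, conditioned on ending at $b$. Fix three disjoint intervals of $\tau$ steps. By (2) and reversibility, the law of the walk outside any one interval is at most three times the law of two independent unconditioned walks from $a$ and from $b$.

These unconditioned walks meet a forbidden or previously used edge, or repeat an edge, with probability $O(L\cdot L^{-2}+L^2/d)=o(1)$. Any two steps avoid one of the three intervals. So the conditioned walk is admissible with probability at least $\frac12$, and we draw it conditioned on being admissible.

Whatever the earlier choices, its expected number of edges at $v$ is
$$O\Big(\sum_{j\le3\tau+1}\big(\mathsf P^j(a,v)+\mathsf P^j(b,v)\big)\Big).$$
The degree vector is stationary and the list is spread, so these bounds sum to $O(L\eta\deg v)$. Each trail contributes $O(L)$ edges, and $\deg v\ge\lambda$. By the Chernoff bound for adapted sums, with high probability we never stop. □

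**Step 6: switches.** Fix a bounded-degree multigraph $\Gamma$ on the active legs in which at least $|X|$ edges leave every set $X$ with $|X|\le k/2$. Let $R=\Theta(L^2MT/\kappa)$ be a multiple of $2g$, with a sufficiently large constant. For every edge of $\Gamma$ we reserve cycles of free edges that can shift any multiple of $2g$ in $[-R,R]$ between its two legs.

Consider any set of $(1-o(1))m$ core edges. Call a load *rich* if at least $\sqrt\lambda\,s^{3/2}$ of these edges carry it. By (1), the other loads account for at most $m/\sqrt\lambda$ edges. So by (c), the rich loads have greatest common divisor $g$. The edges of one load form a simple graph, so there are at least $m/(2s^2)=T/(2\sigma)$ rich loads.

Let $t^*$ be the largest rich load. The rich loads and their negatives generate a connected Cayley graph on $g\mathbb Z/t^*\mathbb Z$. It has at most $T$ vertices and closed neighborhoods of size at least $T/(2\sigma)$, so its diameter is $O(\sigma)$. Hence, for every positive multiple $z$ of $2g$, the number $z/2$ is a signed sum of $O(\sigma+z/T)$ rich loads.

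For each term $t$ of this sum, take a 6-cycle and a 4-cycle whose edges all have load $t$. Their loads differ by $2t$. For $z=O(R)$ we need only $O(M)=O(\sqrt s)$ cycles, so they can be chosen edge-disjoint. We obtain two sets of cycles whose loads differ by exactly $z$. One set goes to each of the two legs, and exchanging the sets shifts $z$.

Do this for $z=2g,4g,8g,\dots$, up to the first value above $R$. Initially, one of the two legs holds the heavier set for the last value and the lighter sets for all others. All required shifts are then available. The construction takes $O(\sigma L+R/T)=O(M/L^6)$ cycles per edge of $\Gamma$.

We choose these pairs of sets one after another, avoiding earlier cycles and all vertices at which $\eta\deg v$ edges have already been reserved. Those vertices have volume $O(m/(L^6\eta))=o(m)$. So $(1-o(1))m$ free edges are always available, and at most $2\eta\deg v$ edges are ever reserved at $v$. Fix one vertex of each cycle as its *anchor*. The anchors are spread.

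**Step 7: assembling the legs.** Let $Y$ be one side of $H$ with the vertices of $U$ removed. Choose $y_1,\dots,y_k\in Y$, using each $v$ at most $O(1+\deg(v)/M)$ times. Indices are cyclic.

Take a permutation network with $\Theta(m/\kappa)$ inputs, and place its nodes as follows:

- At each $v\in Y$, place at least $\deg(v)/\kappa$ and at most $O(\deg(v)/\kappa)$ inputs.
- Give each leg $i$ between one and $O(M/\kappa)$ outputs, placed at $y_i$.
- Place the inner nodes on $Y$ in proportion to degree.

For leg $i$, list its chunks with the head first and the tail last. Insert into this list the anchors of all cycles reserved for the edges of $\Gamma$ at $i$, and one *gap* from $y_i$ to $y_{i+1}$.

Apply Lemma 2 once, forbidding the reserved and the non-free edges. Use it to connect the consecutive entries of all lists, and to replace every arc of the permutation network by **two** trails. All endpoints are spread. Each leg takes its connectors, and it takes its initial cycles at their anchors. This uses $o(MT)$ of its budget.

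The unused free edges have even degree at every vertex. Each vertex outside $U$ retains a fraction $1-o(1)$ of its degree, so by (d) these edges form a connected graph. Take an Euler tour of it.

Mark $k$ points that divide the tour into arcs, such that the load of arc $i$ is the remaining budget of leg $i$ minus one $k$th of the load of the permutation network. Each arc has $\Theta(M)$ edges. Move each mark independently to one of the next $2\kappa$ visits to $Y$, chosen uniformly, and call the resulting vertices $x_1,\dots,x_k$. With high probability each $v$ occurs at most $\deg(v)/\kappa$ times. We can therefore give every $x_i$ an input of its own.

Route this input to an output of leg $i$, and match the other inputs and outputs arbitrarily. Every path of the network yields two trails with the same ends. Of the two trails between $x_i$ and $y_i$, give one to leg $i$ and the other to leg $i-1$. Fill the gap of leg $i$ by
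$$y_i\to x_i\to x_{i+1}\to y_{i+1},$$
where the middle part is the arc of the Euler tour. Every other path ending at an output of leg $i$ gives a closed trail at $y_i$, which leg $i$ also takes.

Every edge is now used exactly once, and each leg is a trail with its original head and tail. Its load differs from the original by $O(L^2MT/\kappa+\kappa T)$, which is at most $R$. The difference is a multiple of $2g$, because the residue and the ends of the part between head and tail are unchanged. The differences sum to zero.

By the expansion of $\Gamma$ and the max-flow min-cut theorem, the differences can be cancelled by a flow in units of $2g$ with at most $R$ on each edge. The switches realize this flow. All loads are now exact, and every connector contains two consecutive edges of $A$. □

### A.2. Proof of the theorem on the lower bound

**Constraints.** 3-SAT reduces with linear size to one-in-three satisfiability (Schaefer, 1978). Replace each variable by a tree of equality constraints. We obtain $O(N)$ Boolean *wires*, each occurring in exactly two constraints. A constraint has at most three arguments and says either "all are equal" or "exactly one of these literals is true".

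**Lanes.** Let $h\ge2$ be a power of two, $T\ge1$ an integer, and $X$ a multiple of $h$. There are $K=h^2T$ *lanes* $(\rho,y)$, with *rank* $0\le\rho<hT$ and offset $0\le y<h$. For each *stage* $x=1,\dots,X$, let $\theta_x$ be the bit reversal of $(x-1)\bmod h$ on $\log_2h$ bits. Put
$$\ell_x(\rho)=\Big\lfloor\frac{\rho+\theta_x}h\Big\rfloor,\qquad p_x(\rho,y)=y+\sum_{j\le x}\big(\rho-h\,\ell_j(\rho)\big),\qquad p_0(\rho,y)=y .$$

A prefix of $(\theta_x)$ splits into full periods and at most $\log_2h$ blocks, each equally spaced modulo $h$. Hence $\sum_{j\le x}\ell_j(\rho)=x\rho/h+O(\log h)$, and so $|p_x|=O(h\log h)$. For every pair $(x,p_x)$ that occurs, create two vertices, the *hubs* $(x,p_x,0)$ and $(x,p_x,1)$. There are $O(Xh\log h)$ hubs.

**Gadgets.** A *ladder* has $3j$ required *rungs*, for some $j\ge1$, joined by two rails whose edges cost 2. It has two zigzag passages, which we call its *states* 0 and 1. Between rungs $3i$ and $3i+1$ lies a *slot*. In each slot the two states use different rails.

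A *token* is a vertex with a pendant required edge of cost zero and demand one. A ladder *collects* a token in state $a$ if, in one slot, the rail edge used by state $a$ is replaced by two edges of cost 2 to the token. Each slot has at most one token.

A *gadget* is a chain of at most three ladders, in which facing rungs are joined by all four edges of cost 2. Every lane has one gadget in each stage $x$. Both ends of its first rung are joined at cost 1 to both hubs at $(x-1,p_{x-1})$. Its last rung is joined in the same way to the hubs at $(x,p_x)$. The formula is encoded as follows.

- A wire occupies two consecutive one-ladder gadgets of a lane, called its *ports*, one for each occurrence. As an exception to the rule above, between the two ports the rung end used in state $a$ is joined only to hub copy $a$.
- A constraint occupies one gadget, its *checker*. An equality checker has one ladder. An exactly-one checker has one ladder per argument, and each of these collects a common token in the state that makes its literal true.
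- Each occurrence has two tokens $z^0,z^1$. In state $a$, its port collects $z^{1-a}$ and the corresponding checker ladder collects $z^a$.

Unused gadgets are plain ladders. Every token is collected exactly once if and only if each checker agrees with its ports and satisfies its constraint. In that case, the number of tokens collected by a gadget does not depend on the states. Choose positive rung demands so that a gadget of rank $\rho$ in stage $x$ has load $b+\ell_x(\rho)$ including its tokens, where $b$ is a constant.

Each lane also has a required *source* edge of demand $1+\rho$ and a required *sink* edge. Their outer ends are joined to the depot at cost 2. Their inner ends are joined at cost 1 to the lane's first and last pair of hubs, respectively. Choose $C=O(XT)$ and the sink demands so that every lane has total load $C$ and every sink demand exceeds $C/2$. The total demand is then $KC$.

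Let $\mu$ be the number of rungs, sources, sinks and tokens, and put $Z=2(\mu+K)+1$. Replace each rung, source and sink of demand $q$ by a path of $q$ edges with unit demand and cost $Z$. The budget is the total cost of these paths plus $2(\mu+K)$. A satisfying assignment gives a solution within the budget, in which every route follows a lane.

**Structure of a solution within the budget.** Each edge of cost $Z$ is traversed exactly once, so each of the paths acts as a single required edge. The sinks force at least $K$ routes. Hence there are at least $\mu+K$ *links*, meaning walks between consecutive required edges or between a required edge and the depot. Every link costs at least 2. So there are exactly $K$ routes, all of them full, and every link costs exactly 2.

Two rungs cannot be joined by two links, since that would close a cycle avoiding the depot. Thus each rung $3i+2$ has exactly one link to each neighboring rung. At a slot, this leaves one unlinked end on either side. These two ends are either linked along a rail or both linked to the slot's token. Since a token has only two links, no route changes ladders there. Consequently, every gadget is traversed once and as a whole.

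Every route begins and ends with a source or sink and contains exactly one sink. It therefore leads from a source to a sink and must pass through every stage. Each stage has only $K$ gadgets, so each route takes exactly one gadget per stage.

**Rigidity.** For a route $i$, let $\rho_i$ be the rank of its sink, $\pi_{i0}$ the rank of its source, and $\pi_{ix}$ the rank of its gadget in stage $x$. Each sequence $(\pi_{ix})_i$ is a rearrangement of $(\rho_i)_i$. For nondecreasing $f$, the rearrangement inequality gives
$$\sum_i\rho_i\big(f(\pi_{ix})-f(\rho_i)\big)\le0, \tag{5}$$
with equality only if $f(\pi_{ix})=f(\rho_i)$ for all $i$.

Put $\ell_0(\rho)=\rho$. Route $i$ is full, so $\sum_{x=0}^X(\ell_x(\pi_{ix})-\ell_x(\rho_i))=0$. Multiply by $\rho_i$ and sum over $i$. Then (5) shows that $\ell_x(\pi_{ix})=\ell_x(\rho_i)$ for all $i$ and $x$. In particular, $\pi_{i0}=\rho_i$.

The routes with $\rho_i=\rho$ therefore use exactly the sources and sinks of rank $\rho$. So their total change of position equals that of the lanes of rank $\rho$. In stage $x$, route $i$ changes its position by $\pi_{ix}-h\,\ell_x(\pi_{ix})$. The terms with $\ell_x$ cancel, which leaves
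$$\sum_{i:\rho_i=\rho}\ \sum_{x=1}^X(\pi_{ix}-\rho_i)=0 .$$
Multiply by $\rho$, sum over $\rho$, and apply (5) with $f$ the identity. This gives $\pi_{ix}=\rho_i$ throughout.

Rank and position determine the lane, so every route follows a lane. The two ports of a wire are then linked through one hub and have the same state. Hence the formula is satisfiable.

**Size.** Put $N_0=N^{4/(2+3\beta)}$, $h=\Theta(N_0^{\beta/2})$ and $T=\Theta(N_0^{1/2-3\beta/4})$. Then $h^3T=\Theta(N)$, so $X=O(h)$ stages suffice. The network has $O(h^3T^2)=O(N_0)$ edges. Deleting the hubs and the depot leaves components that are subdivisions of graphs of constant size. The treewidth is therefore $O(h^2\log h)$. A pendant path of non-required edges, enlarging $n$ by a polylogarithmic factor, makes it $O(n^\beta)$.

**Bounded degree.** Let $\beta=2/3$ and $T=1$. Divide the constraints into $O(h)$ blocks of size $O(h^2)$, and number the occurrences block by block. Route every wire from its first to its second occurrence through a Beneš network, inserting an equality constraint at every node it passes.

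In the standard layout of that network, the indices of adjacent nodes differ in at most one bit, which is determined by the layer. Dividing each layer into aligned blocks of $h^2$ nodes thus gives $O(h\log N)$ blocks in all. Each has $O(h^2)$ constraints and shares wires with $O(1)$ other blocks.

Give each block $O(1)$ stages of its own for its checkers. Give each adjacent pair of blocks $O(1)$ pairs of consecutive stages for their wires, one stage for the ports of either block. Then $X=O(h\log N)$, and each stage belongs to a single block.

Replace each hub by a path of cost zero, with the edges to the earlier stage on one side of its middle vertex and the edges to the later stage on the other side. Replace the depot likewise, with the sources on one side and the sinks on the other. Distances are unchanged, and degrees are now bounded. Deleting the middle vertices leaves components that are subdivisions of graphs with $O(h^2)$ vertices. The treewidth is $O(h^2\log^2N)$, and padding as before completes the proof. □
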